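# THE VARIABLE ORDERS THAT MAKE THE CRISS-CROSS METHOD FINITE FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abbreviated title:** Variable orders for the criss-cross method.

**Key words:** criss-cross method, least index rule, cycling, quadratic programming, sufficient matrices, oriented matroids.

**Abstract:**

The criss-cross method of Klafszky and Terlaky scans a fixed list of the primal and dual variables, in which complementary variables are neighbours. We determine all lists for which the method is finite on every convex quadratic program, degenerate or not.

Cut the list wherever no complementary pair is separated. The method is finite if and only if every piece with three or more pairs has, up to renumbering, one of two forms, called staircases.

Staircases are finite because the quadratic matrices are symmetric. For linear complementarity problems with sufficient matrices, and already for nonsymmetric positive definite ones, the method is finite if and only if every piece has at most two pairs. A staircase with six pairs, although finite on all linear programs, cycles on an oriented matroid program.

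## 1 Introduction

Criss-cross methods, which go back to Zionts [20], pivot without keeping primal or dual feasibility. Terlaky [17] and Wang [18] found a finite least index version for linear programming (LP). Klafszky and Terlaky [11] extended it to the linear complementarity problem (LCP) of a convex quadratic program (QP). For definite matrices their first algorithm is Murty's scheme [13].

Later work enlarged both the class of problems and the class of rules. The method was extended to sufficient matrices by den Hertog, Roos and Terlaky [9], and to oriented matroids in [7], [10]. Zhang [19] and Akkeleş, Balogh and Illés [1] gave finite rules that use the history of the computation. Csizmadia, Illés and Nagy [5] unified these as s-monotone rules. All the finite criss-cross index rules for QP that we know of remain finite for sufficient matrices, so none of them needs the symmetry of a quadratic program.

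Let $\mu_1,\dots,\mu_N$ be the primal variables and $\nu_1,\dots,\nu_N$ their complements. The algorithm of [11] begins by fixing the order

$$\mu_1,\nu_1,\mu_2,\nu_2,\dots,\mu_N,\nu_N .$$

Its steps make sense for any order of the $2N$ variables. We ask which of these orders give a finite method.

To state the answer, cut an order at every place where no complementary pair is separated, and call the pieces **blocks**. A block with $k\ge3$ indices is a **staircase** if, after renumbering the indices, it reads

$$\mu_1,\ \mu_2,\ \nu_1,\ \mu_3,\ \nu_2,\ \dots,\ \mu_k,\ \nu_{k-1},\ \nu_k, \tag{1}$$

or the same with the letters $\mu$ and $\nu$ interchanged. Our main result is that an order is finite on all convex QPs exactly when each of its blocks has at most two indices or is a staircase. Without symmetry, only the blocks with at most two indices remain. Thus the staircases are finite rules that no theorem valid for all sufficient matrices can cover, and they are all that symmetry adds among fixed orders.

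The closest earlier results concern nondegenerate definite problems. Stickney and Watson [16] found cycles of diagonal pivots for $N=3$, including one with a symmetric matrix. We use their symmetric example and a variant of their nonsymmetric one. Gao, Gärtner and Lamperski [8] proved a sign restriction for symmetric positive definite matrices. It excludes, for those matrices, the three-dimensional cycle by which a staircase fails in the nonsymmetric case. Our finiteness proof covers every $N$, semidefinite matrices and exchange pivots. It combines the orthogonality argument of [11] with a chain of gradient inequalities, that is, with cyclic monotonicity in the sense of Rockafellar [15]. Our oriented matroid example is modelled on the non-Euclidean programs of Edmonds, Fukuda and Mandel [6], [12].

Section 2 collects the properties of QP that we need. Section 3 contains the algorithm and the classification. Section 4 treats nonsymmetric matrices, LP and oriented matroids, and gives a modification that allows a free choice of pivots.

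Matrices are written as capital letters, vectors as small Latin letters, and their components as Greek letters. The scalar product is $uv$. The complement of a variable $\xi$ is $\bar\xi$, and $\xi(w)$ is its value in a vector $w$. The **letter** of a variable is $\mu$ or $\nu$.

## 2 Basic properties of the quadratic programming problem

Let $A$ be an $m\times n$ matrix, and let $P$ and $Q$ be symmetric positive semidefinite matrices of orders $m$ and $n$. We use the symmetric form of convex QP from [11]. Its LCP asks for a nonnegative solution of

$$\bar y=Py+Ax-b,\qquad \bar x=c+Qx-A^Ty \tag{2}$$

with $x\bar x=y\bar y=0$. Put $N=n+m$ and

$$u=(x,\bar y)=(\mu_1,\dots,\mu_N),\qquad v=(\bar x,y)=(\nu_1,\dots,\nu_N).$$

The $N$ pairs may be numbered in any way. Passing to the **dual problem**, with data $(-A^T,Q,P,-c,-b)$ in place of $(A,P,Q,b,c)$, interchanges the two letters.

Let $L$ be the set of solutions $z=(u,v)$ of (2), and let $L_0$ be the corresponding set for $b=0$, $c=0$. A vector is **complementary** if $\mu_j\nu_j=0$ for every $j$. Define

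$$\langle z,z'\rangle=uv'+u'v,\qquad F(z)=cx+\tfrac12xQx+\tfrac12yPy .$$

The following two lemmas are standard. We prove them in the form needed later.

**Lemma 1** *(a) If $z,z'\in L$ are complementary, then*

$$F(z')\ge F(z)+vu' \tag{3}$$

*and $\langle z,z'\rangle\le0$.*

*(b) If $(u,v)\in L_0$, then $uv\ge0$. If moreover $uv=0$, then $(u,0)$ and $(0,v)$ belong to $L_0$.*

**Proof:** (a) Write $\Delta x=x'-x$ and $\Delta y=y'-y$. By (2), $v(u'-u)=(c+Qx)\Delta x+yP\Delta y$. Since $P$ and $Q$ are symmetric,

$$F(z')-F(z)-v(u'-u)=\tfrac12\Delta xQ\Delta x+\tfrac12\Delta yP\Delta y\ge0 .$$

As $vu=0$, this is (3). Adding (3) to the same inequality with $z$ and $z'$ interchanged gives $\langle z,z'\rangle\le0$.

(b) On $L_0$ we have $uv=xQx+yPy\ge0$. Equality implies $Qx=0$ and $Py=0$. The elements of $L_0$ determined by $(x,0)$ and by $(0,y)$ are then $(u,0)$ and $(0,v)$. $\square$

A **complementary basis** contains one variable $\beta_i$ of each pair. Denote the other one by $\eta_i$, and write the basic tableau as

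$$\beta_i=\delta_i+\sum_j\kappa_{ij}\eta_j\qquad(i=1,\dots,N).$$

The coefficients $\tau_{ij}$ of [11] are $-\kappa_{ij}$. By Lemma 1(b), the matrix $K=(\kappa_{ij})$ has a nonnegative quadratic form. Hence $\kappa_{rr}\ge0$, and $\kappa_{rr}=0$ implies $\kappa_{jr}=-\kappa_{rj}$ for all $j$.

When $\kappa_{rr}=0$, we associate with row $r$ the complementary vector $d$ given by

$$\eta_r(d)=1,\qquad \eta_j(d)=0\ \ (j\ne r),\qquad \beta_j(d)=-\kappa_{rj}\ \ (\text{all }j). \tag{4}$$

**Lemma 2** *(a) We have $\langle d,z\rangle=\delta_r$ for $z\in L$, and $\langle d,z\rangle=0$ for $z\in L_0$.*

*(b) The vector $d$ belongs to $L_0$ and has the form $(u,0)$ or $(0,v)$.*

**Proof:** Part (a) follows from $\langle d,z\rangle=\beta_r(z)-\sum_j\kappa_{rj}\eta_j(z)$.

Since $-\kappa_{rj}=\kappa_{jr}$, the vector $d=(u,v)$ is the element of $L_0$ given by column $r$. By Lemma 1(b), both $(u,0)$ and $(0,v)$ lie in $L_0$. One of them vanishes on all nonbasic variables and is therefore zero. $\square$

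## 3 The criss-cross method with an arbitrary order

Let $\prec$ be a linear order of the $2N$ variables.

**Algorithm I.**

0. **Initialization:** Take any complementary basis.

k. **A general step:** If no basic variable is negative, stop with a solution of the LCP. Otherwise let $\beta_r$ be the first negative basic variable in the order $\prec$.

- (a) If $\kappa_{rr}>0$, make a **diagonal pivot**: $\eta_r$ replaces $\beta_r$.
- (b) If no $\kappa_{rj}$ is positive, stop. Row $r$ shows that the LCP is inconsistent.
- (c) Otherwise let $\eta_s$ be the first nonbasic variable with $\kappa_{rs}>0$. Make an **exchange pivot**: $\eta_r,\eta_s$ replace $\beta_r,\beta_s$.

In (c) we have $\kappa_{rr}=0$, so the pivot block has determinant $\kappa_{rs}^2\ne0$. For the order $\mu_1,\nu_1,\dots,\mu_N,\nu_N$ this is Algorithm I of [11]. Following that paper, we call the choice of $\beta_r$ a **first order selection** and the choice of $\beta_s$ a **second order selection**.

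**Theorem 1** *The following statements about the order $\prec$ are equivalent.*

*(i) Algorithm I is finite on every convex QP with $N$ complementary pairs, from every complementary basis.*

*(ii) Algorithm I is finite on every problem $\min\{cx+\frac12xQx : x\in R^N,\ x\ge0\}$ with $Q$ symmetric positive definite, from the basis $(\nu_1,\dots,\nu_N)$.*

*(iii) Every block of $\prec$ has at most two indices or is a staircase.*

Clearly (i) implies (ii). We prove finiteness first and then construct the cycles.

**Proof that (iii) implies (i):**

Whenever a variable leaves the basis, we assign it a **witness**. The witness of $\beta_r$ is the current basic solution. The witness of $\beta_s$ is the vector $d$ of (4). Witnesses have three properties.

- **(W1)** The leaving variable is negative in its witness, and all variables of earlier blocks are nonnegative in it.
- **(W2)** A witness is complementary. It vanishes on every variable that is nonbasic both before and after the pivot.
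- **(W3)** Any two witnesses satisfy $\langle w,w'\rangle\le0$.

The first two follow from the selection rules and (4). For two basic solutions, (W3) is Lemma 1(a). In the other cases it follows from Lemma 2, since $\delta_r<0$.

Suppose that the algorithm cycles. From now on we consider only the witnesses of the cycle. Call an index **moving** if its variables leave and enter the basis during the cycle. If $j$ is not moving, then by (W2)

$$\mu_j(w)\,\nu_j(w')=0\quad\text{for all witnesses }w,w'. \tag{5}$$

Let $I$ be the index set of the last block that contains a moving index. There are two cases.

**Case α: $I$ has at most two indices.** Put

$$\pi_j=\mu_j(w)\nu_j(w')+\mu_j(w')\nu_j(w).$$

We use only the following consequence of (W3):

$$\text{if }\pi_j\ge0\text{ for all }j,\text{ then }\pi_j=0\text{ for all }j. \tag{6}$$

If $w$ and $w'$ are witnesses of variables of $I$, then $\pi_j\ge0$ for every $j\notin I$, by (W1) and (5).

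A **position** is a choice of one variable from each pair of $I$. The positions are the corners of a segment or of a square. When a variable of index $i\in I$ leaves the basis, we make a step along an edge of direction $i$. If an exchange pivot has both $r$ and $s$ in $I$, we count it as two steps, with $r$ first. The cycle thus gives a closed walk.

The witness of a step vanishes on the variables of $I$ outside the position where the step starts. For the second half of a divided exchange pivot, this holds because $\beta_r(d)=\eta_s(d)=0$. In the other cases it is immediate.

Take two steps that start at the two ends of an edge of direction $i$. *Their witnesses cannot both be negative at index $i$.* Otherwise $\pi_i>0$, while $\pi_j=0$ for the other index $j$ of $I$, if there is one. This contradicts (6).

In particular, no edge is traversed in both directions, so the walk goes around a square. Take two steps that start at opposite corners. They have the same direction $i$, and so $\pi_i>0$ for their witnesses. Each of the two corners was reached by a step of the other direction $j$. By the preceding paragraph, both witnesses are nonnegative at index $j$. Thus $\pi_j\ge0$, which again contradicts (6).

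**Case β: the block is a staircase.** Passing to the dual problem if necessary, assume that it has the form (1). Number the indices block by block, so that $I=\{p,p+1,\dots\}$ is numbered along the staircase. Let $q\in I$ be the largest moving index. By (5), indices larger than $q$ contribute nothing to the scalar products below, and we omit them.

For $k\in I$ the witnesses have the following signs.

- **(S1)** A witness of $\nu_k$ has $\nu_k<0$, and $\mu_j,\nu_j\ge0$ for $j<k$.
- **(S2)** A witness of $\mu_k$ has $\mu_k<0$, and $\mu_j,\nu_j\ge0$ for $j<k$, except that $\nu_{k-1}$ may be negative if $k>p$.

For a first order selection these signs can be read from (1). For a second order selection, Lemma 2(b) shows that all candidates have the same letter. Within (1), the variables of one letter appear by increasing index, so the signs hold in this case too. By the same lemma, a second order witness of $\nu_k$ has the form $(0,v)$, and one of $\mu_k$ has the form $(u,0)$.

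Choose a pivot at which $\nu_q$ leaves. If its witness had the form $(0,v)$, then any witness $w'=(u',v')$ of $\mu_q$ would give $\langle(0,v),w'\rangle=vu'>0$, contrary to (W3). So $\nu_q$ is a first order selection. Its witness is a basic solution $z^q=(u^q,v^q)$, and $u^q\ge0$.

Give this pivot the number $0$, and number the following pivots $1,2,\dots$ around the cycle. For $k\le q$, let $t_k\ge0$ be the number of the first pivot at which one of $\mu_k,\dots,\mu_q$ leaves. Consider the following statement.

> **H($k$):** The index $k$ belongs to $I$. The variables $\mu_j$ with $k\le j<q$ are basic just before pivot $0$, and $\mu_k$ leaves at pivot $t_k$. Some witness $z^k=(u^k,v^k)$ is a basic solution with $F(z^k)\ge F(z^q)$ and with the signs
> $$\nu_j\ge0\ \ (j<k),\qquad \nu_k<0,\qquad \nu_j=0\ \ (k<j\le q).$$

Statement H($q$) holds. We show that H($k$) implies H($k-1$). This is a contradiction, since H($p-1$) is false.

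Let $w=(u,v)$ be the witness of $\mu_k$ at pivot $t_k$. By (S2) and H($k$),

$$v^ku>0. \tag{7}$$

If $w$ had the form $(u,0)$, then (7) would contradict (W3). So $\mu_k$ is a first order selection and $w$ is a basic solution. In particular $t_k>0$, because the first order selection at pivot $0$ is $\nu_q$.

The variable $\mu_q$ enters at pivot $0$, and none of $\mu_k,\dots,\mu_q$ leaves before pivot $t_k$. All of them are therefore basic just before that pivot, and

$$\nu_j(w)=0\qquad(k\le j\le q). \tag{8}$$

Using (3) twice, together with (7), we obtain

$$F(w)\ \ge\ F(z^k)+v^ku\ >\ F(z^q)\ \ge\ F(w)+vu^q . \tag{9}$$

Hence $vu^q<0$. We have $u^q\ge0$, and by (S2) and (8) the only coordinate of $v$ that can be negative is $\nu_{k-1}$. It follows that

$$k>p,\qquad \nu_{k-1}(w)<0,\qquad \mu_{k-1}(z^q)>0 .$$

Thus $\mu_{k-1}$ is basic just before pivot $0$ and nonbasic just before pivot $t_k$. It leaves before any of $\mu_k,\dots,\mu_q$ does, so it leaves at pivot $t_{k-1}$. By (S2), (8) and (9), statement H($k-1$) holds with $z^{k-1}=w$.

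Both cases are impossible, so the algorithm is finite. $\square$

For the converse we show that three indices are always enough to produce a cycle. Call variables $(\xi_1,\xi_2,\xi_3)$ with distinct indices a **twisted triple** if

$$\xi_2\prec\bar\xi_1,\qquad \xi_3\prec\bar\xi_2,\qquad \xi_1\prec\bar\xi_3 .$$

A cyclic shift of a twisted triple is twisted. The triple is **mixed** if both letters occur in it.

**Lemma 3** *Every block with at least three indices contains a twisted triple. If the block is not a staircase, it contains a mixed twisted triple.*

**Proof:** Let $\alpha_i$ be the earlier and $\omega_i$ the later variable of index $i$. Number the indices of the block so that $\alpha_1\prec\dots\prec\alpha_k$. In a staircase, $(\alpha_1,\alpha_2,\alpha_3)$ is twisted. It remains to show that a block without mixed twisted triples is a staircase.

In such a block, the variable sets of two twisted triples cannot differ by complementing exactly one variable, since one of the two would be mixed. We use this three times. Call pair $i$ **open** between $\alpha_i$ and $\omega_i$.

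First suppose that three pairs $i<j<l$ are open at the same place. Then $(\alpha_i,\alpha_j,\alpha_l)$ is twisted. If $\omega_j\prec\omega_l$, then $(\alpha_l,\omega_j,\alpha_i)$ is also twisted. If $\omega_l\prec\omega_j$, then $(\alpha_j,\omega_l,\alpha_i)$ is also twisted. Both are impossible. So one or two pairs are open at every place inside the block, and the block has the form

$$\alpha_1,\ \alpha_2,\ \omega,\ \alpha_3,\ \omega,\ \dots,\ \alpha_k,\ \omega,\ \omega .$$

Next suppose that $\omega_t$ directly follows $\alpha_t$ for some $t$ with $2\le t<k$. The other pair $s$ that is open there satisfies $\alpha_s\prec\alpha_t\prec\omega_t\prec\alpha_{t+1}\prec\omega_s$. Then $(\alpha_s,\alpha_{t+1},\xi)$ is twisted for both $\xi=\alpha_t$ and $\xi=\omega_t$, which is impossible. By induction, $\omega_{t-1}$ directly follows $\alpha_t$ for $2\le t<k$.

Finally, if the block ends with $\omega_k,\omega_{k-1}$, then $(\alpha_{k-2},\alpha_{k-1},\xi)$ is twisted for both $\xi=\alpha_k$ and $\xi=\omega_k$. So it ends with $\omega_{k-1},\omega_k$.

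Now every triple $(\alpha_{t-1},\alpha_t,\alpha_{t+1})$ is twisted. None is mixed, so all the $\alpha_t$ have the same letter, and the block is a staircase. $\square$

**Proof that (ii) implies (iii):**

Suppose that (iii) fails. By Lemma 3 there is a mixed twisted triple. Assume first that the letter $\mu$ occurs twice in it. After a cyclic shift and renumbering, the triple is $(\mu_1,\nu_2,\mu_3)$, so that

$$\nu_2\prec\nu_1,\qquad \mu_3\prec\mu_2,\qquad \mu_1\prec\nu_3 . \tag{10}$$

Take $v=c+Qu$ with the data of Stickney and Watson ([16], see also [8]), renumbered:

$$Q=\begin{pmatrix}5&2&-10\\2&1&-6\\-10&-6&41\end{pmatrix},\qquad c=\begin{pmatrix}1\\1\\-7\end{pmatrix}.$$

The leading principal minors are $5,1,1$, so $Q$ is positive definite and all pivots are diagonal. By (10), the algorithm runs through the six bases of Figure 1 and returns to the first.

| basis | values | leaving variable |
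|---|---|---|
| $\nu_1,\nu_2,\nu_3$ | $1,\ 1,\ -7$ | $\nu_3$ |
| $\nu_1,\nu_2,\mu_3$ | $-29/41,\ -1/41,\ 7/41$ | $\nu_2$ |
| $\nu_1,\mu_2,\mu_3$ | $-3/5,\ 1/5,\ 1/5$ | $\nu_1$ |
| $\mu_1,\mu_2,\mu_3$ | $3,\ -13,\ -1$ | $\mu_3$ |
| $\mu_1,\mu_2,\nu_3$ | $1,\ -3,\ 1$ | $\mu_2$ |
| $\mu_1,\nu_2,\nu_3$ | $-1/5,\ 3/5,\ -5$ | $\mu_1$ |

Figure 1.

If the letter $\nu$ occurs twice in the triple, interchange $u$ and $v$. This gives $v=-Q^{-1}c+Q^{-1}u$, and the fourth basis of Figure 1 becomes the starting basis. In either case, add the equation $\nu_j=1+\mu_j$ for each remaining index $j$. Thus (ii) fails, and Theorem 1 is proved. $\square$

## 4 Modifications and special cases

Case α used only sign information, while Case β also used the objective function. Sections 4.1 and 4.3 show that this difference is essential.

### 4.1. Definite and sufficient matrices without symmetry

Consider a general LCP with equations $v=c+Hu$. The matrix $H$ is **column sufficient** if, for every $x$, the inequalities $x_j(Hx)_j\le0$ for all $j$ imply that all these products vanish. It is **sufficient** if $H$ and $H^T$ are column sufficient [4]. Positive definite matrices, symmetric or not, are sufficient.

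We use the following known facts (see [3], [9]). Every principal pivot transform $K$ of a sufficient matrix is sufficient and has $\kappa_{rr}\ge0$. If $\kappa_{rr}=0$, then $\kappa_{jr}$ and $-\kappa_{rj}$ have the same sign ($+$, $-$ or $0$) for every $j$. Hence Algorithm I is well defined for these problems.

**Theorem 2** *The following statements are equivalent, where finiteness is required from every complementary basis.*

*(i) Algorithm I is finite on every LCP of order $N$ with a sufficient matrix.*

*(ii) Algorithm I is finite on every LCP of order $N$ with a positive definite, not necessarily symmetric, matrix.*

*(iii) Every block of $\prec$ has at most two indices.*

**Proof:** Clearly (i) implies (ii).

To derive (i) from (iii), we repeat Case α. Properties (W1), (W2) and Lemma 2(a) do not depend on the matrix, so only (6) has to be checked.

- For two basic solutions, $(\mu_j-\mu_j')(\nu_j-\nu_j')=-\pi_j$, and (6) is column sufficiency.
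- For a vector $d$ of the form (4) and a basic solution, $\sum_j\pi_j<0$ by Lemma 2(a).
- For two such vectors $d$ and $d'$, the tableau column corresponding to $d'$ gives a vector $e\in L_0$ with the same signs as $d'$. Since $d$ is complementary, replacing $d'$ by $e$ preserves the sign of each $\pi_j$. Now (6) follows from $\langle d,e\rangle=0$.

If (iii) fails, Lemma 3 gives a twisted triple $(\xi_1,\xi_2,\xi_3)$. With subscripts modulo 3, impose

$$\bar\xi_k=-2+2\xi_k+3\xi_{k+1}\qquad(k=1,2,3),$$

and put $\nu_j=1+\mu_j$, with $\nu_j$ basic, for the other indices. The symmetric part of the $3\times3$ matrix has eigenvalues $5,\frac12,\frac12$. Solving for $v$ in terms of $u$ is a principal pivot, which preserves positive definiteness.

The basis $(\bar\xi_k,\xi_{k+1},\xi_{k+2})$ has values $(-\frac72,-\frac12,1)$. Since $\xi_{k+1}\prec\bar\xi_k$, the next basis is $(\bar\xi_k,\bar\xi_{k+1},\xi_{k+2})$, with values $(-2,1,1)$. The basis after that is the first one with $k+1$ in place of $k$. So the algorithm cycles, and (ii) fails. $\square$

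### 4.2. Linear programming

If $P=0$ and $Q=0$, every pivot is an exchange pivot and corresponds to one pivot in the ordinary LP tableau. A basic $\nu_j$ is the reduced cost of the nonbasic $\mu_j$. If $\mu_r$ is selected, the candidates for $s$ are the nonbasic primal variables with a positive coefficient in its row. If $\nu_r$ is selected, they are the basic primal variables with a negative coefficient in the column of $\mu_r$.

By Theorem 1, staircases give finite criss-cross rules for LP. Except possibly at the beginning of the order, LP allows no further blocks.

**Theorem 3** *Suppose that some block has at least three indices and is not a staircase, and that the blocks before it contain at least three indices altogether. Then Algorithm I cycles on some linear program, from a suitable basis.*

**Proof:** By Lemma 3 and duality, we may assume that indices $1,2,3$ of this block satisfy (10). Give the numbers $4,5,6$ to three indices of earlier blocks, in such a way that $\mu_4\prec\mu_5$. Minimize $\mu_1+\mu_2-\mu_3$ over nonnegative variables subject to

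$$\mu_4=1-3\mu_1-\mu_2,\qquad \mu_5=1+5\mu_1+2\mu_2-\mu_3,\qquad \mu_6=4-\mu_1 .$$

Every other primal variable is nonbasic, has cost $1$ and occurs in no equation. The algorithm follows the cycle in Figure 2. $\square$

| $\mu_1,\dots,\mu_6$ | $\nu_1,\dots,\nu_6$ | $\beta_r$ | candidates | $s$ |
|---|---|---|---|---|
| $0,0,0,1,1,4$ | $1,1,-1,0,0,0$ | $\nu_3$ | 5 | 5 |
| $0,0,1,1,0,4$ | $-4,-1,0,0,1,0$ | $\nu_2$ | 4 | 4 |
| $0,1,3,0,0,4$ | $-1,0,0,1,1,0$ | $\nu_1$ | 2, 3, 6 | 6 |
| $4,-11,-1,0,0,0$ | $0,0,0,1,1,1$ | $\mu_3$ | 6 | 6 |
| $3,-8,0,0,0,1$ | $0,0,1,3,2,0$ | $\mu_2$ | 3, 4, 5 | 4 |
| $-\frac15,0,0,\frac85,0,\frac{21}5$ | $0,\frac35,-\frac45,0,\frac15,0$ | $\mu_1$ | 3, 5 | 5 |

Figure 2.

### 4.3. Oriented matroids

The LP form of Algorithm I reads only signs, so it can be run on an oriented matroid program [2, Chapter 10]. Such a program is given by a chirotope $\chi$ on the primal variables and two further elements, the objective $f$ and the constant $g$.

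Let $D$ be an ordered basis of $\chi$ consisting of $g$ and the nonbasic primal variables. The tableau entry in row $e$ and column $e'\in D$ has the sign $\chi(D)\chi(D')$, where $D'$ is $D$ with $e$ in place of $e'$. For a real LP this is Cramer's rule. Column $g$ gives the signs of the basic $\mu_j$, and row $f$ gives those of the basic $\nu_j$. Since $\chi$ is alternating, a pivot on an entry $(e,e')$ of sign $\sigma$ transforms signs by

$$\text{new }(e',g)=-\sigma\cdot\text{old }(e,g),\qquad \text{new }(f,e)=\sigma\cdot\text{old }(f,e'). \tag{11}$$

With the usual order the method is finite on all these programs [10], [18]. This fails for staircases.

**Theorem 4** *Let $\prec$ be the staircase (1) with six indices. There is an oriented matroid program of rank 4 on eight elements on which Algorithm I has a cycle of nine pivots.*

**Proof:** Write $a_k=\mu_k$ and $b_k=\mu_{k+3}$ for $k=1,2,3$. The subscripts of $a$ and $b$ are read modulo 3. In the four-dimensional space of affine functions of $a_1,a_2,a_3$, put

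$$g=1,\qquad f=a_1+a_2+a_3,\qquad b_k=a_k+2(g-f).$$

We modify the chirotope of these eight vectors.

Each of the four pairs $\{a_k,b_k\}$, $\{f,g\}$ spans a plane containing $g-f$. Modulo $g-f$, these planes become the lines spanned by $a_1$, $a_2$, $a_3$ and $a_1+a_2+a_3$, any three of which are independent. Call the six unions of two pairs **special**. A special set has rank 3. A four-element set that meets a special set in exactly three elements is called its **neighbour**. A neighbour consists of one whole pair and elements of two other pairs, so it is a basis.

*We claim that the six special sets may be given arbitrary nonzero signs.* By [2, Theorem 3.6.2], an alternating sign map of rank 4 is a chirotope if two conditions hold:

- its support is the set of bases of a matroid;
- for any elements $e_1,\dots,e_4$ and any ordered pair $Y$ of elements, the three signs
$$\chi(e_1e_2Y)\chi(e_3e_4Y),\quad-\chi(e_1e_3Y)\chi(e_2e_4Y),\quad\chi(e_1e_4Y)\chi(e_2e_3Y)$$
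are all zero or include both $+$ and $-$.

A special set is dependent and all its neighbours are bases, so it is a circuit and a hyperplane. Declaring a circuit-hyperplane to be a basis gives a matroid again [14, Section 1.5]. Doing this for the six sets in turn proves the first condition.

The second condition is automatic unless the six elements are distinct. If a special set occurs in one of the three products, the other two products involve only its neighbours. These two products are nonzero and unchanged. They have opposite signs, because the condition held for the real vectors. This proves the claim.

Figure 3 shows three tableaus of the real program, with the pivot entries boxed. A superscript on a zero gives its sign in the modified chirotope, as defined below.

$$T_k:\quad\begin{array}{c|cccc}&g&b_k&a_k&a_{k+1}\\\hline b_{k+1}&0^-&1&-1&\boxed{1}\\a_{k+2}&1&-1/2&-1/2&-1\\b_{k+2}&1&1/2&-3/2&-1\\f&1&-1/2&1/2&0^+\end{array}$$

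$$T_k':\quad\begin{array}{c|cccc}&g&b_k&a_k&b_{k+1}\\\hline a_{k+1}&0^+&\boxed{-1}&1&1\\a_{k+2}&1&1/2&-3/2&-1\\b_{k+2}&1&3/2&-5/2&-1\\f&1&-1/2&1/2&0^+\end{array}$$

$$T_k'':\quad\begin{array}{c|cccc}&g&a_{k+1}&a_k&b_{k+1}\\\hline b_k&0^+&-1&1&1\\a_{k+2}&1&-1/2&\boxed{-1}&-1/2\\b_{k+2}&1&-3/2&-1&1/2\\f&1&1/2&0^-&-1/2\end{array}$$

Figure 3.

The two zeros of $T_k$ correspond to the sets $\{a_k,b_k,a_{k+1},b_{k+1}\}$ and $\{a_k,b_k,f,g\}$. For $k=1,2,3$ these are the six special sets, each occurring once. We may therefore choose their signs as shown in $T_k$. Nonzero entries keep their signs.

The boxed pivots lead from $T_k$ to $T_k'$, then to $T_k''$, then to $T_{k+1}$. By (11), the first pivot gives the two superscripts in $T_k'$, and the second gives the superscript in column $g$ of $T_k''$. The third pivot entry is negative, and the entry $(f,a_{k+2})$ of $T_{k+1}$ is positive. By (11), the entry $(f,a_k)$ of $T_k''$ is negative.

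It remains to check that Algorithm I makes these pivots.

- In $T_k$, the negative quantities are $b_{k+1}$ and the reduced cost of $b_k$. Since $\mu_5\prec\nu_4$, $\mu_6\prec\nu_5$ and $\mu_4\prec\nu_6$, the variable $b_{k+1}$ is selected. The candidates are $b_k$ and $a_{k+1}$, and $a_{k+1}$ has the smaller index.
- In $T_k'$, only the reduced cost of $b_k$ is negative. The only candidate is $a_{k+1}$.
- In $T_k''$, the reduced costs of $a_k$ and $b_{k+1}$ are negative, and that of $a_k$ comes first. The candidates are $a_{k+2}$ and $b_{k+2}$, and $a_{k+2}$ has the smaller index.

After nine pivots the algorithm is back at its first tableau. $\square$

### 4.4. A modification

The usual order and the staircase (1) can be mixed freely during a run.

**Algorithm II.** Proceed as in Algorithm I, with the following selections.

- Find the negative basic variable of least index. If it is $\nu_i$ and $\mu_{i+1}$ is also negative, take either of these two as $\beta_r$. Otherwise take the variable found.
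- In step (c), take the least index $s$ with $\kappa_{rs}>0$.

**Theorem 5** *On a convex QP, Algorithm II never repeats a basis, however the choices are made.*

**Proof:** A repeated basis gives a closed sequence of pivots. Its witnesses satisfy (W2) and (W3), and they satisfy (S1) and (S2) with $I=\{1,\dots,N\}$ and $p=1$. Together with Lemmas 1 and 2, these are the only properties used to reach the contradiction in Case β. $\square$

Always choosing $\nu_i$ gives Algorithm I of [11], so Theorem 5 contains the finiteness theorem for that algorithm. Always choosing $\mu_{i+1}$ gives the staircase. By duality, the two letters may be interchanged throughout Algorithm II.

## 5 Summary

We have found all fixed orders of the variables for which the criss-cross method is finite on convex QP, and all those for which it is finite on sufficient LCPs. The two lists differ exactly by the staircase blocks. Every other order already cycles on a definite problem in which only three indices move.

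The staircase rule reads only signs and indices, yet its finiteness depends on more than orthogonality. It fails for nonsymmetric definite matrices and for oriented matroid programs.

We claim no gain in efficiency: the only bound obtained is $2^N-1$ pivots. For LP alone the classification is incomplete, since Theorem 3 does not cover a block preceded by fewer than three indices.
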